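\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\proj}[2]{\mathcal{P}_{#1}(#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{Bi-Level Online Control with the Least Possible Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
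\maketitle

\begin{abstract}
This paper studies Bernstein's bi-level control framework, in which a central controller steers local controllers under time-varying constraints and inexact measurements. For every possible long-run statistics of the comparator and the feasible sets, we determine the exact minimax average dynamic regret under exact measurements. A single first-order controller attains all of these values at once, without knowing the statistics. For $\lambda$-smooth objectives, a measurement error $\varepsilon$ adds at most $\lambda\varepsilon^2/2$ to its regret, whereas the original bound is of order $\sqrt{\varepsilon}$. Among deterministic first-order controllers, the resulting sum is optimal up to a factor $1+O(\varepsilon)$. We bound the minimax value by the variability, the spectrum, and the entropy of the comparator, and we illustrate the results on discrete devices and power schedules.
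\end{abstract}

\section{Introduction}

We study a discrete-time control system with two levels, introduced by Bernstein \cite{bernstein} for the real-time operation of electrical grids. Several \emph{local controllers} report their costs and feasible sets to a \emph{central controller}, which answers with setpoints. By the time a setpoint arrives the sets may have changed, so a projection of it is implemented, and the outcome is measured with an error of at most $\varepsilon$. Performance is judged by the long-run average \emph{dynamic regret} against an arbitrary feasible comparator sequence.

The main theorem of \cite{bernstein} concerns the Online Gradient Control (OGC) algorithm with step size $\alpha$. Suppose that the gradients are bounded by $F$ and are $\lambda$-Lipschitz, that the feasible sets have norm at most $B$ and diameter at most $D$, and that the comparator moves by $v$ per step on average. The theorem bounds the average regret by
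\begin{equation}\label{eqn:old}
\frac{F^2\alpha}{2}+\frac{K_2(1+\alpha\lambda)}{\alpha}\,\varepsilon+\frac{D+B}{\alpha}\,v,
\end{equation}
where $K_2\ge D$. For every $\alpha$, this is at least $F\sqrt{2D\varepsilon+2(D+B)v}$.

Later work in online convex optimization (OCO) showed that, on a fixed set, the order $F\sqrt{Dv}$ is optimal and can be reached without knowing $v$ \cite{ader,aggarwal}. However, comparators with the same $v$ can differ greatly in difficulty. This has led to bounds based on dynamical models \cite{hall}, sparsity in a dictionary \cite{sparse}, other norms of the comparator \cite{jacobsen}, and higher-order differences \cite{wang}. In these works one first selects a measure of complexity and then designs an algorithm for it, and optimality, where known, holds up to constants or logarithms. As for measurement errors, the regret bound of \cite{bds} contains a term of first order in $\varepsilon$, and the tracking analysis of \cite{syed} relies on contraction.

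This paper shows that, for long-run averages, no selection is needed: there is a best measure of complexity, and one controller attains it exactly. Let $\mu$ be the limiting empirical law of the finite windows of the comparator and the feasible sets. We define a number $\Gamma(\mu)$, the \emph{tracking complexity}, and construct a controller whose average regret is asymptotically at most
\begin{equation}\label{eqn:new}
F\,\Gamma(\mu)+\frac{\lambda\varepsilon^2}{2}.
\end{equation}
No stochastic assumption is made, and if the empirical laws do not converge, the bound holds with the worst limit point. For \emph{every} $\mu$, no controller can guarantee less than $F\Gamma(\mu)$, even if it is randomized, knows $\mu$ and the horizon, and observes the past objectives in full. Hence our controller inherits every attainable long-run guarantee that is a continuous function of window statistics, with no loss in the constant.

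We also show that the sum in \eqref{eqn:new} is tight as $\varepsilon\to0$, and we evaluate $\Gamma$. It never exceeds $\sqrt{2Bv}$, and this bound is attained. It is at most $v$ for quasi-periodic comparators, and it is $O(\sigma\log(eB/\sigma))$ for comparators that diffuse with steps of size $\sigma$. On a fixed set, vanishing average regret is possible if and only if the comparator has zero entropy.

Several earlier ideas enter the proofs. For a given horizon and a given comparator class or regret bound, achievability is characterized by Rademacher-type averages \cite{cover,cbl99,foster}, with a strategy that depends on that class or bound. Aggregating finite-memory rules is the method of universal prediction \cite{fmg,glm,vovk}, where the rules themselves are the benchmark. Our point is that competing with them yields the optimal regret against arbitrary comparators, which need not be predictable from the past. The passage from individual sequences to stationary joinings comes from ergodic theory \cite{furstenberg,kamae}. The quantity closest to $\Gamma$ is the mean width of McGoff and Nobel \cite{mcgoff}, who use joinings to study the offline fitting of dynamical models and show that the Gaussian mean width vanishes exactly at zero entropy.

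Section \ref{sec:frame} recalls the framework. Section \ref{sec:uogc} gives the controller and its regret bound. Section \ref{sec:opt} proves the matching lower bounds and evaluates $\Gamma$. Section \ref{sec:app} contains applications, and Section \ref{sec:conc} lists open questions.

\section{Bi-Level Control Framework}\label{sec:frame}

At time step $n=1,2,\ldots$, local controller (LC) $j\in\{1,\ldots,J\}$ has a compact convex feasible set $\cS_n(j)$. Put $\cS_n:=\cS_n(1)\times\cdots\times\cS_n(J)\subset\reals^d$. The system-wide constraints are a nonempty compact convex set $\U_n\subseteq\cS_n$, and the overall objective is a convex function $F_n$. Norms are Euclidean, and $\proj{\U}{\cdot}$ is the projection onto $\U$. Given the setpoint $x_n$ issued by the central controller (CC), step $n$ runs as follows.
\begin{enumerate}[(a)]
\item The LCs implement $y_n=\proj{\cS_n}{x_n}$, at cost $F_n(y_n)$.
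\item The CC obtains $\U_n$, a measurement $\hat y_n$ of $y_n$, and $g_n:=\nabla F_n(\hat y_n)$.
\item The CC issues a setpoint $x_{n+1}\in\U_n$.
\end{enumerate}
The OGC algorithm of \cite{bernstein} is $x_{n+1}=\proj{\U_n}{\hat y_n-\alpha g_n}$.

A controller is \emph{first-order} if $x_{n+1}$ depends only on $(\cS_k,\U_k,\hat y_k,F_k(\hat y_k),g_k)_{k\le n}$. It is \emph{fully informed} if it may also use the functions $F_k$ and the points $y_k$, $k\le n$. Controllers are measurable maps, and they do not observe the comparator.

\section{Universal Online Gradient Control}\label{sec:uogc}

We now describe the Universal Online Gradient Control (UOGC) algorithm. It uses only the sets $\U_n$, the gradients $g_n$, and the bounds $B$ and $F$. Let $\ball$ be the closed ball of radius $B$ about the origin. For $k\le0$ put $\U_k:=\ball$ and $h_k:=0$. The algorithm has three parts.

\begin{enumerate}[(i)]
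\item \emph{Corrected gradient.} At step $n$, the CC forms
\[
L_n(x):=\min_{u\in\U_n}\big\{\ip{g_n}{u}+\|g_n\|\,\|x-u\|\big\},\qquad x\in\reals^d,
\]
and picks $h_n\in F^{-1}\partial L_n(x_n)$. The function $L_n$ is convex and $\|g_n\|$-Lipschitz, so $\|h_n\|\le1$. If $x_n\in\U_n$, one can take $h_n=g_n/F$.

\item \emph{Rules.} Each rule $i=1,2,\ldots$ proposes a point $x_n^i\in\U_{n-1}$.

Rule $i=2m-1$ is gradient descent. Write $m=2^j+a-1$ with $j\ge0$ and $1\le a\le2^j$, let $\alpha_m:=2Ba/2^j$, and set
\[
x_1^i:=0,\qquad x_{n+1}^i:=\proj{\U_n}{x_n^i-\alpha_mh_n}.
\]
Rule $i=2m$ is a feedback law with finite memory:
\[
x_n^i:=\mathcal{P}_{\U_{n-1}}\Big(\varphi_m\big((\U_{n+k},h_{n+k})_{k<0}\big)\Big).
\]
Here $\varphi_1,\varphi_2,\ldots$ enumerate the $\reals^d$-valued maps of $(\U_k,h_k)_{k<0}$ whose components are polynomials, with rational coefficients, in finitely many coordinates of the $h_k$ and finitely many support values $\max_{u\in\U_k}\ip{q}{u}$, $q\in\mathbb{Q}^d$.

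\item \emph{Aggregation.} Let $\pi_i:=1/(i(i+1))$, $\eta_n:=1/(B\sqrt n)$, and $R_{n,i}:=\sum_{k=i}^n\ip{h_k}{x_k-x_k^i}$, an empty sum being zero. The CC issues
\begin{equation}\label{eqn:agg}
x_n:=\frac{\sum_{i\le n}\pi_i\,e^{\eta_nR_{n-1,i}}\,x_n^i}{\sum_{i\le n}\pi_i\,e^{\eta_nR_{n-1,i}}}\in\U_{n-1}.
\end{equation}
\end{enumerate}

The analysis uses the assumptions of \cite{bernstein}. We state the second one on a set that includes $y_n$ and $\hat y_n$, which is how it is used there.

\begin{assumption}\label{asm:meas}
For all $n$, $\|y_n-\hat y_n\|\le\varepsilon$.
\end{assumption}

\begin{assumption}\label{asm:lip}
Each $F_n$ is convex and differentiable on a convex set containing $\cS_n$ and $\hat y_n$. On this set, $\nabla F_n$ is $\lambda$-Lipschitz and has norm at most $F$.
\end{assumption}

\begin{assumption}\label{asm:sets}
For all $n$, $\cS_n\subseteq\ball$.
\end{assumption}

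\begin{definition}[Regret and variability]
A comparator $\bz=(z_k)_{k\ge1}$ is \emph{admissible} if $z_k\in\U_k$ for all $k$. Its dynamic regret and its variability are
\[
r_n(\bz):=\sum_{k=1}^n\big(F_k(y_k)-F_k(z_k)\big),\qquad V_n(\bz):=\sum_{k=1}^{n-1}\|z_{k+1}-z_k\|.
\]
\end{definition}

Let $\mathbb{A}$ be the set of pairs $(z,\U)$ with $\U\subseteq\ball$ compact and convex and $z\in\U$. With the Hausdorff metric on sets, $\mathbb{A}$ is compact by Blaschke's selection theorem. Hence the probability measures on $\mathbb{A}^{\ints}$ form a compact metrizable space under weak convergence.

\begin{definition}[Profile]
A \emph{profile} is a shift-invariant probability measure on $\mathbb{A}^{\ints}$, that is, the law of a stationary process $(Z_k,U_k)_{k\in\ints}$. Given an admissible $\bz$, put $z_k:=0$ for $k\le0$, and let $\mu_n$ be the uniform mixture of the point masses at the $n$ shifted sequences $(z_{k+j},\U_{k+j})_{j\in\ints}$, $k=1,\ldots,n$. The set $\Omega(\bz)$ of limit points of $(\mu_n)$ is nonempty and consists of profiles. The sequence $(z_k,\U_k)$ is \emph{generic} for $\mu$ if $\mu_n\to\mu$.
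\end{definition}

\begin{definition}[Tracking complexity]
An \emph{extension} of a profile $\mu$ is the law $\nu$ of a stationary process $(Z_k,U_k,H_k)_{k\in\ints}$ such that $(Z,U)$ has law $\mu$, $H_k\in\reals^d$, and $\|H_k\|\le1$. Let $\cF_k:=\sigma(U_j,H_j:j<k)$ and $\bar H_k:=\E[H_k\mid\cF_k]$. Define
\begin{equation}\label{eqn:gamma}
\gamma(\nu):=\E\Big[\min_{x\in U_{-1}}\ip{\bar H_0}{x}-\ip{H_0}{Z_0}\Big],\qquad \Gamma(\mu):=\sup_\nu\gamma(\nu),
\end{equation}
where the supremum is over all extensions of $\mu$.
\end{definition}

Thus $\gamma(\nu)$ is the advantage of the comparator over the best causal response to the gradient process $H$.

\begin{thm}\label{thm:main}
Under Assumptions \ref{asm:meas}--\ref{asm:sets}, the UOGC algorithm satisfies, for every admissible $\bz$,
\begin{equation}\label{eqn:main}
\limsup_{n\to\infty}\frac{r_n(\bz)}{n}\le F\sup_{\mu\in\Omega(\bz)}\Gamma(\mu)+\frac{\lambda\varepsilon^2}{2}.
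\end{equation}
More precisely, along any subsequence on which $\mu_n\to\mu$, the limit superior is at most $F\Gamma(\mu)+\lambda\varepsilon^2/2$. In addition, for every $n$,
\begin{equation}\label{eqn:finite}
\frac{r_n(\bz)}{n}\le F\sqrt{\frac{2BV_n(\bz)}{n}}+\frac{\lambda\varepsilon^2}{2}+\frac{FB(24+\ln n)}{\sqrt n}.
\end{equation}
These bounds hold, in particular, when $z_k$ minimizes $F_k$ over $\U_k$ for each $k$.
\end{thm}

The proof rests on three lemmas. The first removes the local projection and the measurement error. It combines the observation of \cite{dgn} that a gradient at a shifted point is an inexact oracle with quadratic error, and a Lipschitz extension in the spirit of the constraint reduction of \cite{co}.

\begin{lem}\label{lem:lin}
For every $z\in\U_n$, we have $F_n(y_n)-F_n(z)\le F\ip{h_n}{x_n-z}+\lambda\varepsilon^2/2$.
\end{lem}

\begin{proof}
Smoothness gives $F_n(y_n)\le F_n(\hat y_n)+\ip{g_n}{y_n-\hat y_n}+\lambda\varepsilon^2/2$. Convexity gives $F_n(z)\ge F_n(\hat y_n)+\ip{g_n}{z-\hat y_n}$. Therefore
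\begin{equation}\label{eqn:shift}
F_n(y_n)-F_n(z)\le\ip{g_n}{y_n-z}+\lambda\varepsilon^2/2.
\end{equation}
Every $u\in\U_n$ lies in $\cS_n$, so $\|y_n-u\|\le\|x_n-u\|$ and
\begin{equation}\label{eqn:anyu}
\ip{g_n}{y_n}\le\ip{g_n}{u}+\|g_n\|\,\|x_n-u\|.
\end{equation}
Hence $\ip{g_n}{y_n}\le L_n(x_n)$. Also, $L_n(z)\le\ip{g_n}{z}$ since $z\in\U_n$. Thus $\ip{g_n}{y_n-z}\le L_n(x_n)-L_n(z)\le F\ip{h_n}{x_n-z}$.
\end{proof}

The second lemma is the standard bound for exponential weights \cite{cbl06}, with the rules that are not yet active treated as in \cite{fssw}.

\begin{lem}\label{lem:hedge}
For all $n$ and $i$,
\[
\sum_{k=1}^n\ip{h_k}{x_k-x_k^i}\le2B(i-1)+B\sqrt n\,\big(1+2\ln(i+1)\big).
\]
\end{lem}

\begin{proof}
Let $\Psi_n(\eta):=\eta^{-1}\ln\sum_{i\ge1}\pi_ie^{\eta R_{n,i}}$. Since $\sum_i\pi_i=1$, we have $\Psi_0=0$, and $\Psi_n$ is nondecreasing in $\eta$. Draw $i\ge1$ with probability proportional to $\pi_ie^{\eta_nR_{n-1,i}}$. The increment $R_{n,i}-R_{n-1,i}$ vanishes for $i>n$, so by \eqref{eqn:agg} it has mean zero. It lies in the interval $\ip{h_n}{x_n}+[-B,B]$. By Hoeffding's lemma,
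\[
\Psi_n(\eta_n)\le\Psi_{n-1}(\eta_n)+\eta_nB^2/2.
\]
As $\eta_n$ decreases, induction gives $\Psi_n(\eta_n)\le\frac{B^2}{2}\sum_{k\le n}\eta_k\le B\sqrt n$. Hence $R_{n,i}\le B\sqrt n\,(1+\ln(1/\pi_i))$. Each step $k<i$ contributes at most $2B$.
\end{proof}

The third lemma expresses $\gamma$ through the finite-memory rules. For an extension $\nu$, put $X^m:=\proj{U_{-1}}{\varphi_m((U_k,H_k)_{k<0})}$.

\begin{lem}\label{lem:dual}
For every extension $\nu$,
\begin{equation}\label{eqn:dual}
\gamma(\nu)=\inf_X\E\ip{H_0}{X-Z_0}=\inf_m\E\ip{H_0}{X^m-Z_0},
\end{equation}
where $X$ ranges over the $\cF_0$-measurable vectors with $X\in U_{-1}$. The supremum in \eqref{eqn:gamma} is attained.
\end{lem}

\begin{proof}
For such an $X$, we have $\E\ip{H_0}{X}=\E\ip{\bar H_0}{X}\ge\E\min_{x\in U_{-1}}\ip{\bar H_0}{x}$. Each $X^m$ is of this kind. It remains to show that the last infimum is at most $\gamma(\nu)$.

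Fix $t>0$ and let $X:=\proj{U_{-1}}{-t\bar H_0}$. The optimality condition for the projection gives, for all $u\in U_{-1}$,
\[
t\ip{\bar H_0}{X-u}\le\ip{X}{u-X}\le B^2.
\]
Hence $\E\ip{H_0}{X-Z_0}\le\gamma(\nu)+B^2/t$. Now $-t\bar H_0$ is a bounded Borel function of $(U_k,H_k)_{k<0}$, which ranges over a compact metric space. It is therefore an $L^1(\nu)$ limit of continuous functions on that space. The variables of the polynomials $\varphi_m$ are continuous and separate points, so by the Stone--Weierstrass theorem the $\varphi_m$ are uniformly dense in the continuous functions. Projections are nonexpansive, whence $\inf_m\E\|X^m-X\|=0$. Letting $t\to\infty$ proves \eqref{eqn:dual}.

The map $(\U,w)\mapsto\proj{\U}{w}$ is jointly continuous. So $\ip{H_0}{X^m-Z_0}$ is a continuous function of the trajectory, and its expectation is weakly continuous in $\nu$. By \eqref{eqn:dual}, $\gamma$ is upper semicontinuous. The extensions of $\mu$ form a nonempty compact set, so the supremum is attained.
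\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:lin} and \ref{lem:hedge}, for every $i$,
\begin{equation}\label{eqn:master}
r_n(\bz)\le F\sum_{k=1}^n\ip{h_k}{x_k^i-z_k}+\frac{n\lambda\varepsilon^2}{2}+2FB(i-1)+FB\sqrt n\,\big(1+2\ln(i+1)\big).
\end{equation}

Take a subsequence on which $\mu_n\to\mu$. Define $\nu_n$ in the same way as $\mu_n$, but from the triples $(z_k,\U_k,h_k)$ produced by the run. Pass to a further subsequence on which $r_n(\bz)/n$ tends to its limit superior $\rho$ along the original one, and on which $\nu_n$ converges to some $\nu$. The limit $\nu$ is shift-invariant and has marginal $\mu$, so it is an extension of $\mu$. For each fixed $m$, the continuity noted in Lemma \ref{lem:dual} gives
\[
\frac1n\sum_{k=1}^n\ip{h_k}{x_k^{2m}-z_k}=\int\ip{H_0}{X^m-Z_0}\,d\nu_n\longrightarrow\E_\nu\ip{H_0}{X^m-Z_0}.
\]
Divide \eqref{eqn:master} with $i=2m$ by $n$, pass to the limit, and take the infimum over $m$. By \eqref{eqn:dual},
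\[
\rho\le F\gamma(\nu)+\lambda\varepsilon^2/2\le F\Gamma(\mu)+\lambda\varepsilon^2/2.
\]
Every subsequence of $(\mu_n)$ has a convergent subsequence, so \eqref{eqn:main} follows.

For \eqref{eqn:finite}, consider a gradient rule $i$ with step size $\alpha$. Since $z_k\in\U_k$, the argument of \cite{zinkevich} gives
\[
2\alpha\ip{h_k}{x_k^i-z_k}\le\|x_k^i-z_k\|^2-\|x_{k+1}^i-z_k\|^2+\alpha^2.
\]
Summing by parts and using $x_1^i=0$,
\begin{align}
\sum_{k=1}^n\big(\|x_k^i-z_k\|^2-\|x_{k+1}^i-z_k\|^2\big)
&=2\ip{x_{n+1}^i}{z_n}-\|x_{n+1}^i\|^2-2\sum_{k=1}^{n-1}\ip{x_{k+1}^i}{z_{k+1}-z_k}\nonumber\\
&\le B^2+2BV_n(\bz)=:A.\label{eqn:parts}
\end{align}
So the sum in \eqref{eqn:master} is at most $A/(2\alpha)+\alpha n/2$. Put $\alpha^*:=\sqrt{A/n}$, which is at most $2B$, and choose $j$ with $\sqrt n\le2^j<2\sqrt n$. One of the rules with this $j$ has $\alpha^*\le\alpha\le\alpha^*+2B/\sqrt n$, and its index satisfies $i+1<8\sqrt n$. For this rule the sum is at most
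\[
\sqrt{nA}+B\sqrt n\le\sqrt{2BnV_n(\bz)}+2B\sqrt n.
\]
The last two terms of \eqref{eqn:master} add at most $FB\sqrt n\,(17+\ln64+\ln n)$. Since $19+\ln64<24$, we obtain \eqref{eqn:finite}.
\end{proof}

The argument is pathwise, so the objectives, the sets, and the errors may react to the controller. The last term of \eqref{eqn:finite} gives a convergence rate for the variability bound. In contrast, \eqref{eqn:main} can have no rate that is uniform over comparators: on a fixed set, any initial segment can be continued by a constant, and then $\Gamma=0$.

\begin{rem}\label{rem:cheap}
Step $n$ of UOGC uses $O(n)$ projections. The improvement in $\varepsilon$ alone is available at the cost of OGC, by starting the gradient step from the issued setpoint instead of the measured one: $x_1=0$ and $x_{n+1}=\proj{\U_n}{x_n-\alpha g_n}$. Indeed, optimality of the projection gives
\[
2\alpha\ip{g_n}{x_{n+1}-z_n}\le\|x_n-z_n\|^2-\|x_{n+1}-z_n\|^2-\|x_n-x_{n+1}\|^2,
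\]
and \eqref{eqn:anyu} with $u=x_{n+1}$ gives $2\alpha\ip{g_n}{y_n-x_{n+1}}\le\alpha^2F^2+\|x_n-x_{n+1}\|^2$. Adding these and using \eqref{eqn:shift} and the computation \eqref{eqn:parts}, we replace \eqref{eqn:old} by $F^2\alpha/2+\lambda\varepsilon^2/2+Bv/\alpha$.
\end{rem}

\section{Optimality and Evaluation of the Regret Bound}\label{sec:opt}

\subsection{Optimality for Every Profile}

\begin{thm}\label{thm:lower}
Let $\mu$ be a profile, and let $\cS\subseteq\ball$ be a compact convex set with $U_0\subseteq\cS$ almost surely. There is a random instance with one LC, $\cS_n=\cS$, exact measurements, linear objectives with gradients of norm at most $F$, and an admissible comparator $\bz$, such that:
\begin{enumerate}[(a)]
\item almost surely, $(z_n,\U_n)$ is generic for $\mu$;
\item for every fully informed controller, almost surely $\liminf_n r_n(\bz)/n\ge F\Gamma(\mu)$.
\end{enumerate}
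In (b) the controller may be randomized and may depend on $\mu$, and a different controller may be used for each horizon $n$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:dual} there is an extension $\nu$ with $\gamma(\nu)=\Gamma(\mu)$. Split time into consecutive blocks of lengths $1,2,3,\ldots$, and take independent copies of the two-sided process with law $\nu$. Fill block $m$ with coordinates $1,\ldots,m$ of copy $m$. This defines $(z_n,\U_n,H_n)_{n\ge1}$. Set $F_n(x):=F\ip{H_n}{x}$.

We use the following fact twice. If $Y_1,Y_2,\ldots$ are independent and $|Y_m|\le Cm$, then
\begin{equation}\label{eqn:lln}
M^{-2}\sum_{m\le M}(Y_m-\E Y_m)\to0\quad\text{almost surely}.
\end{equation}
This holds by the Borel--Cantelli lemma, since Hoeffding's inequality bounds the probability of a deviation larger than $\delta$ by $2\exp(-\delta^2M/(2C^2))$. Note also that the first $n$ steps meet $O(\sqrt n)$ blocks, each of length $O(\sqrt n)$.

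For (a), let $\psi$ be a continuous function of a finite window of $(z_k,\U_k)$. Let $Y_m$ be the sum of $\psi$ over the windows contained in block $m$. Then $\E Y_m=m\int\psi\,d\mu+O(1)$. Only $O(\sqrt n)$ windows cross a block boundary or meet the last incomplete block. So \eqref{eqn:lln} gives $\int\psi\,d\mu_n\to\int\psi\,d\mu$ almost surely. Countably many such $\psi$ are dense in $C(\mathbb{A}^{\ints})$, which proves (a).

For (b), suppose that time $n$ is position $k$ of block $m$. Let $\mathcal{G}_n$ be generated by the randomness of the controller, the copies $1,\ldots,m-1$, and the field $\cF_k$ of copy $m$. These fields increase with $n$. The point $y_n$ is $\mathcal{G}_n$-measurable, and $H_n$ is $\mathcal{G}_{n+1}$-measurable. By independence, $e_n:=\E[H_n\mid\mathcal{G}_n]$ is the variable $\bar H_k$ of copy $m$. Let $\xi_n$ be the variable
\[
\min_{x\in U_{k-1}}\ip{\bar H_k}{x}-\ip{H_k}{Z_k}
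\]
of copy $m$. It has mean $\Gamma(\mu)$ and absolute value at most $2B$. By \eqref{eqn:lln}, $n^{-1}\sum_{t\le n}\xi_t\to\Gamma(\mu)$ almost surely.

If $k\ge2$, then $y_n=x_n\in\U_{n-1}$, and $\U_{n-1}$ is the set $U_{k-1}$ of copy $m$. Therefore
\[
\ip{H_n}{y_n-z_n}\ge\xi_n+\ip{H_n-e_n}{y_n}.
\]
If $k=1$, the same inequality holds up to an error of $2B$. Hence
\[
\frac{r_n(\bz)}{F}\ge\sum_{t\le n}\xi_t+\sum_{t\le n}\ip{H_t-e_t}{y_t}-O(B\sqrt n).
\]
The second sum is a martingale with increments bounded by $2B$. By Azuma's inequality, it is below $-\delta n$ with probability at most $\exp(-\delta^2n/(8B^2))$, whichever controller is used for horizon $n$. These probabilities are summable for each $\delta>0$, and (b) follows.
\end{proof}

By Theorems \ref{thm:main} and \ref{thm:lower}, $F\Gamma(\mu)$ is exactly the minimax average regret over the instances with exact measurements that are generic for $\mu$. This allows us to compare UOGC with all other algorithms at once.

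\begin{cor}\label{cor:univ}
Let $\Phi$ be a weakly continuous real function of probability measures on $\mathbb{A}^{\ints}$. Suppose that some controller of the kind allowed in Theorem \ref{thm:lower} satisfies
\[
\limsup_n\big(\E\,r_n(\bz)/n-\Phi(\mu_n)\big)\le0
\]
for every admissible $\bz$, on every instance obeying Assumptions \ref{asm:meas}--\ref{asm:sets} with linear objectives and exact measurements. Then, on every instance obeying Assumptions \ref{asm:meas}--\ref{asm:sets} and for every admissible $\bz$, UOGC satisfies
\[
\limsup_n\big(r_n(\bz)/n-\Phi(\mu_n)\big)\le\lambda\varepsilon^2/2.
\]
The same holds if both statements are restricted to the OCO setting $\cS_n=\U_n=\cS$, for a fixed $\cS$.
\end{cor}

\begin{proof}
Fix a profile $\mu$, with $U_0=\cS$ almost surely in the restricted case. By Theorem \ref{thm:lower} and Fubini's theorem, there is a deterministic instance, generic for $\mu$, on which the given controller has $\liminf_n r_n/n\ge F\Gamma(\mu)$ almost surely. Since $|r_n|/n\le2FB$, Fatou's lemma gives $\Phi(\mu)\ge F\Gamma(\mu)$. Now apply Theorem \ref{thm:main} along a subsequence that realizes the limit superior and on which $\mu_n$ converges.
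\end{proof}

Examples of $\Phi(\mu_n)$ are continuous functions of the average movement, of averages of higher-order differences, of autocorrelations, or of average deviations from continuous dynamical models. The corollary concerns the part of the regret that is linear in $n$. It does not compare sublinear rates, or bounds that exploit curvature or slow variation of the objectives.

\subsection{Optimality in the Measurement Error}

A fully informed controller can ignore $\hat y_n$. A first-order controller, such as OGC or UOGC, pays both terms of \eqref{eqn:new} on the same instance, once the system contains one more scalar device.

\begin{thm}\label{thm:eps}
Let $\mu$ be a profile and let $0<\varepsilon\le b$. Add to the system of Theorem \ref{thm:lower} a second LC with feasible set $[-b,b]$, so that the system-wide sets are $\U_n\times[-b,b]$. For every deterministic first-order controller, there are an instance satisfying Assumptions \ref{asm:meas} and \ref{asm:lip} with gradient bound $F':=(F^2+\lambda^2\varepsilon^2)^{1/2}$, and an admissible comparator $(z_n,\zeta)$ with $\zeta\in\{\pm b\}$ and $(z_n,\U_n)$ generic for $\mu$, such that
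\[
\limsup_n\frac{r_n}{n}\ge F\Gamma(\mu)+\Big(1-\frac{\varepsilon}{b}\Big)\frac{\lambda\varepsilon^2}{2}.
\]
On every such instance, UOGC with the bounds $F'$ and $(B^2+b^2)^{1/2}$ has $\limsup_n r_n/n\le F'\Gamma(\mu)+\lambda\varepsilon^2/2$.
\end{thm}

\begin{proof}
Write the setpoints as $(x_n,t_n)$. We construct two instances, with objectives $F\ip{H_n}{x}+f_n^{\pm}(t)$ and comparators $(z_n,\pm b)$. Here $(z_n,\U_n,H_n)$ is as in Theorem \ref{thm:lower}, and the first component is measured exactly. We have $t_n\in[-b,b]$ for $n\ge2$, and we replace $t_1$ by its projection. Put $\Delta_n^{\pm}:=f_n^{\pm}(t_n)-f_n^{\pm}(\pm b)$ and $p:=\varepsilon/b$.

If $t_n>b-\varepsilon$, report $\hat t_n=t_n$ and let $f_n^{\pm}(t):=\lambda\varepsilon t$. Then
\[
(1-p)\Delta_n^++p\Delta_n^-=\lambda\varepsilon(t_n-b+2\varepsilon)\ge\lambda\varepsilon^2.
\]
If $t_n\le b-\varepsilon$, report $\hat t_n=t_n+\varepsilon$ and let
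\[
f_n^-:=0,\qquad f_n^+(t):=\lambda\int_0^{\max\{\hat t_n-t,\,0\}}\min\{u,\varepsilon\}\,du.
\]
Both functions have value and derivative zero at $\hat t_n$. Since $\hat t_n\le b$, we get $\Delta_n^+=\lambda\varepsilon^2/2$ and $\Delta_n^-=0$.

All these functions are convex, with $\lambda$-Lipschitz derivatives bounded by $\lambda\varepsilon$. By induction, the controller receives the same feedback and issues the same setpoints in both instances. At every step,
\begin{equation}\label{eqn:mix}
(1-p)\Delta_n^++p\Delta_n^-\ge(1-p)\lambda\varepsilon^2/2.
\end{equation}
The component $x_n\in\U_{n-1}$ is a function of $(\U_k,H_k)_{k<n}$, so Theorem \ref{thm:lower} applies to it. Fix a realization for which both conclusions of that theorem hold. By \eqref{eqn:mix}, one of the two signs satisfies $n^{-1}\sum_{k\le n}\Delta_k^{\pm}\ge(1-p)\lambda\varepsilon^2/2$ for infinitely many $n$. This sign gives the lower bound.

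For the upper bound, let $\mu'$ be the profile of the enlarged sequence, and let $\nu'$ be an extension of it. Deleting the last coordinate gives an extension $\nu$ of $\mu$. Taking $X=(X^m,\zeta)$ in \eqref{eqn:dual}, with $X^m$ defined from $\nu$, shows that $\gamma(\nu')\le\gamma(\nu)$. Hence $\Gamma(\mu')\le\Gamma(\mu)$, and Theorem \ref{thm:main} applies.
\end{proof}

For fixed $F$, $\lambda$, and $b$, the ratio of the two bounds is $1+O(\varepsilon)$ as $\varepsilon\to0$, uniformly in $\mu$.

\subsection{Evaluation of the Tracking Complexity}

For a profile $\mu$, define the average movement and the average \emph{forced} movement by
\[
v(\mu):=\E\|Z_0-Z_{-1}\|,\qquad s(\mu):=\E\dist(Z_0,U_{-1})\le v(\mu).
\]
On a fixed set, $s(\mu)=0$. Let $\varsigma$ be the spectral measure of $Z$, so that $\E\ip{Z_k}{Z_0}=\int_{-\pi}^{\pi}e^{\mathrm{i}k\theta}\varsigma(d\theta)$. Let $f_\mu$ be the density of its absolutely continuous part with respect to $d\theta/2\pi$. A \emph{$\delta$-quantizer} is a Borel map $q:\ball\to\ball$ with finite range and $\|q(z)-z\|\le\delta$. We write $\Ent$ for Shannon entropy in nats. The process $Z$ has \emph{zero entropy}, in the sense of Kolmogorov and Sinai, if $(q(Z_k))_k$ has entropy rate zero for every quantizer $q$.

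\begin{thm}\label{thm:eval}
Every profile $\mu$ satisfies the following.
\begin{enumerate}[(a)]
\item $\Gamma(\mu)\le\sqrt{2Bv(\mu)}$. For each integer $m\ge1$, equality holds for some profile with $v(\mu)=2B/m^2$.
\item $\displaystyle s(\mu)\le\Gamma(\mu)\le s(\mu)+\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{f_\mu(\theta)}\,d\theta$.
\item If $q$ is a $\delta$-quantizer and $Q_k:=q(Z_k)$, then
\[
\Gamma(\mu)\le s(\mu)+\delta+B\sqrt{2\Ent\big(Q_0\mid(Q_k,U_k)_{k<0}\big)}.
\]
\item If $Z$ has zero entropy, then $\Gamma(\mu)=s(\mu)$. If $U_0$ is almost surely a fixed set, then $\Gamma(\mu)=0$ if and only if $Z$ has zero entropy.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Run UOGC on the instance of Theorem \ref{thm:lower}. There $V_n(\bz)/n\to v(\mu)$, so \eqref{eqn:finite} gives the inequality.

For equality, we work on a line through the origin. Let $(W_k)$ be the stationary simple random walk on the grid of spacing $2B/m$ in $[-B,B]$ that always steps inward from an endpoint. Each endpoint has probability $1/(2m)$. Put $H_k:=\operatorname{sign}(W_k-W_{k+1})$. Let $U_k:=\{W_{k+1}\}$ if $W_{k+1}$ is an endpoint, and $U_k:=[-B,B]$ otherwise. Let $Z_k$ be the first endpoint that occurs in $W_{k+1},W_{k+2},\ldots$. Then $Z_k\in U_k$.

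We have $Z_0\ne Z_{-1}$ exactly when $W_0$ is an endpoint and the next endpoint visited is the opposite one. By the gambler's ruin formula, this has probability $1/m^2$. Thus $v(\mu)=2B/m^2$.

Let $X\in U_{-1}$ be $\cF_0$-measurable, and hence a function of $(W_k)_{k\le0}$. If $W_0$ is an endpoint, then $X=W_0$. Otherwise $H_0$ has mean zero given $(W_k)_{k\le0}$. Hence $\E[H_0X]=\E[H_0W_0]$. By optional stopping, $\E[Z_0\mid(W_k)_{k\le1}]=W_1$. So \eqref{eqn:dual} gives
\[
\gamma(\nu)=\E[H_0(W_0-W_1)]=2B/m=\sqrt{2Bv(\mu)}.
\]

(b) Let $H_k$ be the unit vector in the direction $\proj{U_{k-1}}{Z_k}-Z_k$, or zero if $Z_k\in U_{k-1}$. Then $\ip{H_0}{x-Z_0}\ge\dist(Z_0,U_{-1})$ for all $x\in U_{-1}$, and \eqref{eqn:dual} gives the lower bound.

For an arbitrary extension, put $M_k:=H_k-\bar H_k$. Taking $x=\proj{U_{-1}}{Z_0}$ in \eqref{eqn:gamma} gives
\begin{equation}\label{eqn:mart}
\gamma(\nu)\le s(\mu)-\E\ip{M_0}{Z_0}.
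\end{equation}
Let $\Pi(\cdot)$ be the projection-valued measure of the shift on $L^2(\nu;\mathbb{C}^d)$. The $M_k$ are orthogonal and $\E\|M_0\|^2\le1$, so $\|\Pi(I)M_0\|_{L^2}^2\le|I|/2\pi$ for every Borel set $I$. By the Cauchy--Schwarz inequality, the complex measure $\chi(I):=\ip{\Pi(I)M_0}{Z_0}_{L^2}$ satisfies
\[
|\chi(I)|^2\le\frac{|I|}{2\pi}\,\varsigma(I).
\]
Thus $\chi$ is absolutely continuous. By Lebesgue's differentiation theorem, its density with respect to $d\theta/2\pi$ has modulus at most $\sqrt{f_\mu}$ almost everywhere. Its total mass is $\E\ip{M_0}{Z_0}$, so \eqref{eqn:mart} proves the upper bound.

(c) Let $p_k(\cdot\mid w_1,\ldots,w_{k-1})$ be the conditional law of $Q_k$ given $(U_j)_{j<k}$ and $Q_1=w_1,\ldots,Q_{k-1}=w_{k-1}$, chosen arbitrarily when the conditioning event is null. For fixed $w$, it is $\cF_k$-measurable. For $t>0$, define
\[
N_n:=\sum_{w\in q(\ball)^n}\ \prod_{k=1}^np_k(w_k\mid w_1,\ldots,w_{k-1})\exp\big(-t\ip{M_k}{w_k}-t^2B^2/2\big).
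\]
Since $\ip{H_k}{w_k}\in[-B,B]$, Hoeffding's lemma gives $\E[N_n\mid\cF_n]\le N_{n-1}$, with $N_0=1$. Hence $\E\ln N_n\le0$. Keeping only the term $w=(Q_1,\ldots,Q_n)$, we get
\[
-t\,\E\ip{M_0}{Q_0}\le\frac{t^2B^2}{2}+\frac1n\sum_{k=1}^n\Ent\big(Q_k\mid Q_1,\ldots,Q_{k-1},(U_j)_{j<k}\big).
\]
By stationarity and martingale convergence, the average tends to $\Ent(Q_0\mid(Q_k,U_k)_{k<0})$. Divide by $t$ and optimize over $t$. Since $|\E\ip{M_0}{Z_0-Q_0}|\le\delta$, \eqref{eqn:mart} gives (c).

(d) The first claim follows from (b) and (c) as $\delta\to0$, and it gives one direction of the second. Conversely, suppose that $U_0$ is fixed and $\Gamma(\mu)=0$. Take a $\delta$-quantizer and let $\cQ_j:=\sigma(Q_k:k\le j)$. For a fixed $j\in\ints$, put
\[
D_k:=\E[Z_k\mid\cQ_{k+j}]-\E[Z_k\mid\cQ_{k+j-1}],\qquad H_k:=-D_k/(2B).
\]
This is an extension with $\cF_0\subseteq\cQ_{j-1}$, so $\bar H_0=0$ and $\gamma(\nu)=\E\|D_0\|^2/(2B)$. Hence $D_0=0$ for every $j$. It follows that $\E[Z_0\mid\cQ_0]$ is measurable, up to null sets, with respect to the tail field $\bigcap_j\cQ_j$. This variable is within $2\delta$ of $Z_0$.

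We now use a theorem of Rokhlin and Sinai \cite{rs}: an invertible measure-preserving system has a largest invariant $\sigma$-field of zero entropy, the Pinsker field, and it contains the tail field of every process generated by a finite partition. Letting $\delta\to0$ shows that $Z_0$, and hence every $Z_k$, is measurable with respect to the Pinsker field. So $Z$ has zero entropy.
\end{proof}

\begin{rem}
The upper bound in (b) is attained by a large family of profiles. Let $U_k=[-B,B]$, let the $H_k$ be independent fair signs, and let $Z_k=-\sum_jc_jH_{k-j}$. Assume that $\sum_j|c_j|\le B$ and $\hat c(\theta):=\sum_jc_je^{\mathrm{i}j\theta}\ge0$. Then $\sqrt{f_\mu}=\hat c$ and $\gamma(\nu)=c_0=\frac1{2\pi}\int\hat c$, so $\Gamma(\mu)=c_0$.
\end{rem}

\section{Application to Real-Time Control of Heterogeneous Devices}\label{sec:app}

\subsection{Discrete Devices}

In the randomized scheme of \cite{bernstein}, a device with finitely many states advertises a probability simplex and its expected cost, and then draws its state from $y_n(j)$. The CC can run UOGC on these advertisements. Suppose that the weighted device costs are uniformly bounded and that $F_n$ and $\cS_n$ are fixed before the draw at step $n$. Then the realized cost minus $F_n(y_n)$ is a bounded martingale difference. By Azuma's inequality and the Borel--Cantelli lemma, \eqref{eqn:main} holds almost surely for the realized regret.

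For an ON/OFF device, $\Gamma$ reduces to a classical quantity. Encode the states as $\pm1$ and a distribution by its mean. Let $\bar d(\mu)$ be Ornstein's distance from $Z$ to a fair coin, that is, the infimum of $\mathbb{P}(Z_0\ne C_0)$ over the stationary couplings of $Z$ with a sequence $C$ of independent fair signs. The following is a long-run counterpart of Cover's finite-horizon characterization \cite{cover}.

\begin{cor}
If $U_0=[-1,1]$ and $Z_0\in\{\pm1\}$ almost surely, then $\Gamma(\mu)=1-2\bar d(\mu)$.
\end{cor}

\begin{proof}
Given a coupling, $H:=-C$ is an extension with $\gamma(\nu)=\E[C_0Z_0]=1-2\mathbb{P}(Z_0\ne C_0)$.

Conversely, any extension has $\gamma(\nu)=-\E|\bar H_0|-\E[H_0Z_0]$. The variables $H_k':=(H_k-\bar H_k)/(1+|\bar H_k|)$ are martingale differences in $[-1,1]$, and
\[
\E|H_0-H_0'|=\E\,\frac{|\bar H_0|+\bar H_0H_0}{1+|\bar H_0|}=\E|\bar H_0|.
\]
Hence $\gamma(\nu)\le-\E[H_0'Z_0]$. Using independent auxiliary randomness, round each $-H_k'$ to a sign $C_k$ with conditional mean $-H_k'$. The $C_k$ are $\pm1$-valued martingale differences, so they are independent fair signs. Thus $\gamma(\nu)\le\E[C_0Z_0]\le1-2\bar d(\mu)$.
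\end{proof}

\subsection{Power Schedules in Electrical Grids}

Reference schedules in a grid often combine several cycles. Let $z_n=\psi(n\omega)$, where $\psi$ is a continuous function on a torus and $\omega$ is a vector of frequencies. Since $\psi$ is a uniform limit of trigonometric polynomials, the spectral measure of $Z$ is purely atomic under every $\mu\in\Omega(\bz)$. Theorem \ref{thm:eval}(b) gives $\Gamma(\mu)=s(\mu)$, and Theorem \ref{thm:main} gives
\[
\limsup_n\frac{r_n(\bz)}{n}\le F\limsup_n\frac1n\sum_{k=1}^n\dist(z_k,\U_{k-1})+\frac{\lambda\varepsilon^2}{2}.
\]
The first term is at most $Fv$, whereas \eqref{eqn:old} is of order at least $F\sqrt{Bv}$. It vanishes if each scheduled setpoint was already feasible one step earlier, however fast the schedule moves. The CC needs to know neither $\psi$ nor $\omega$, and the objectives are arbitrary.

A schedule that follows renewable generation may instead fluctuate like a diffusion. Suppose that its increments have a spectral density bounded by $\sigma^2$, where $0<\sigma\le B$. Then $s(\mu)\le v(\mu)\le\sigma$ and
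\[
\sqrt{f_\mu(\theta)}\le\frac{\sigma}{|1-e^{\mathrm{i}\theta}|}\le\frac{\pi\sigma}{2|\theta|}.
\]
Use this bound for $|\theta|\ge\pi\sigma^2/B^2$. On the remaining interval, use the Cauchy--Schwarz inequality and the fact that $\varsigma$ has mass at most $B^2$. Theorem \ref{thm:eval}(b) then gives
\[
\Gamma(\mu)\le\sigma\big(2+\ln(B/\sigma)\big).
\]
When $v(\mu)$ is of order $\sigma$, the variability bounds give only $\sqrt{B\sigma}$.

\section{Conclusion and Future Work}\label{sec:conc}

We identified the exact minimax average dynamic regret of bi-level online control for every profile of the comparator and the feasible sets, and we attained it with one first-order controller. A measurement error costs an additional $\lambda\varepsilon^2/2$, and deterministic first-order controllers cannot improve this term to leading order.

The UOGC algorithm enumerates its rules, so its cost per step grows with time and its transient may be long. It would be useful to attain the spectral bound of Theorem \ref{thm:eval}(b) with a small family of linear filters and an explicit rate. Our lower bounds concern general admissible comparators, and smaller regret may be possible against the sequence of minimizers alone. We also do not know whether randomization lowers the constant of the measurement term when the objectives are fixed in advance.

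\end{document}
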